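\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{parskip}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title[The noise floor of gAEGD]{The Exact Noise Floor of Generalized Energy-Based Adaptive Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized energy-based adaptive gradient method (gAEGD) of Feng and Liu reaches $\|\nabla f\|^2<\epsilon$ in $O(1/\epsilon)$ iterations, provided that gradients are exact and a shift parameter $c$ exceeds a value $c^*$. We weaken both hypotheses. For gradients with variance $\sigma^2$, convergence is governed by one number $\beta^*$, which a scalar boundary value problem determines for any smooth, increasing, unbounded concave energy function. In an explicit parameter range and in the limit of small noise, the method succeeds in $O(1/\epsilon)$ iterations with probability tending to one if $\epsilon/(\epsilon+\sigma^2)>\beta^*$. If the inequality is reversed, it can stall with probability one. The threshold is exact for objectives with curvature at most $L$, and exact up to a factor of two for objectives with an $L$-Lipschitz gradient. For every $c\ge c^*$, mini-batching attains the optimal sample complexity $O(\epsilon^{-2})$. When only $c$ is tuned and each step uses one sample, this complexity is attained if and only if the energy function grows no faster than the square root.
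\end{abstract}

\maketitle

\section{Introduction}
This paper takes up the convergence theory of energy-based adaptive gradient methods developed by Liu and Tian \cite{LT} and by Feng and Liu \cite{FL}. The task is to find approximate stationary points of
\begin{equation}\label{problem}
\min_{x\in\R^d} f(x),
\end{equation}
where $f$ is smooth, possibly non-convex, and bounded below by a number $f^*$.

Given an increasing concave energy function $\hat F$, a shift $c>-f^*$, a base step size $\eta>0$ and an initial energy $r_0>0$, gAEGD \cite{FL} computes
\begin{equation}\label{gaegd}
r_{k+1}=\frac{r_k}{1+\eta\frac{F_k'}{F_k}\|\nabla f(x_k)\|^2},\qquad
x_{k+1}=x_k-\eta\frac{r_{k+1}}{F_k}\nabla f(x_k),
\end{equation}
with $F_k=\hat F(f(x_k)+c)$ and $F_k'=\hat F'(f(x_k)+c)$. The choices $\hat F(s)=\sqrt s$ and $\hat F(s)=\log(1+s)$ are called AEGD and ALEGD.

The main theorem of Feng and Liu \cite[Theorem 3.6]{FL} concerns objectives with an $L$-Lipschitz gradient and strictly concave energies with $\hat F\to\infty$ and $\hat F'\to0$. It states that \eqref{gaegd} reaches $\|\nabla f(x_k)\|^2<\epsilon$ within $O(1/\epsilon)$ steps whenever $c$ is at least an explicit number $c^*$. That number is chosen in \cite[Lemma 3.5]{FL} so that
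\begin{equation}\label{theta}
c\ge c^*\quad\Longrightarrow\quad
\theta:=\frac{F_0-F^*}{r_0}+\frac{L\eta r_0}{4F^*}<1,
\qquad F^*:=\hat F(f^*+c),
\end{equation}
and $\theta<1$ keeps $r_k$ away from zero.

The mini-batch and neural network experiments in \cite{FL} use sampled losses and gradients, which that theorem does not cover. Noise changes the problem. It consumes energy even where the true gradient vanishes, so one cannot expect $r_k$ to have a positive limit. The question becomes how small the gradient gets before the energy is spent, and how the answer depends on $\hat F$. We answer both parts.

\subsection{Main Contribution}
Our results are as follows.
\begin{itemize}
\item \textbf{Convergence with noisy data.} We define a number $\vartheta\le\theta$ and prove an $O(1/\epsilon)$ iteration bound under the condition $\vartheta<\epsilon/(\epsilon+\sigma^2)$, with a failure probability that vanishes with the noise (Theorem \ref{main}). The samples need not be bounded. For exact data this covers every $c\ge c^*$. With the default $r_0=F_0$ it also covers all $\eta\le\frac2L\frac{F^*}{F_0}$, whereas $\theta<1$ requires $\eta<\frac4L(\frac{F^*}{F_0})^2$.

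\item \textbf{The exact noise floor.} In an explicit parameter range, $\vartheta$ equals a critical value $\beta^*$ below which the method can stall (Theorem \ref{stall}). In the small-noise limit, the best accuracy that can be guaranteed is therefore
\[
\epsilon^*=\frac{\beta^*}{1-\beta^*}\,\sigma^2 .
\]

\item \textbf{Optimal sample complexity.} Whenever $\vartheta<1$, mini-batching reaches accuracy $\epsilon$ with $O(\epsilon^{-2})$ samples, and $\eta$, $r_0$, $c$ need not depend on $\epsilon$ (Corollary \ref{batch}).

\item \textbf{A criterion for the energy function.} Suppose that $\eta$ and $r_0$ are given and $c$ is chosen afterwards, as in \cite[Theorem 3.6]{FL}. With one sample per step, the complexity is $O(\epsilon^{-2})$ if and only if $\hat F(s)=O(\sqrt s)$. For $\hat F(s)=s^p$ with $\frac12<p<1$ it is $\Theta(\epsilon^{-1/(1-p)})$ (Theorem \ref{choice}). Feng and Liu name the lack of a rule for choosing $\hat F$ as the main limitation of their work.
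\end{itemize}

\subsection{Related Works}
Stochastic gradient descent needs $O(\epsilon^{-2})$ samples to make the squared gradient norm smaller than $\epsilon$ \cite{GL}. Arjevani et al.\ \cite{A} showed that no method improves on this order for general unbiased oracles of bounded variance, even when function values are exact. The word ``optimal'' in this paper refers to their bound.

For AEGD, Liu and Tian \cite{LT} gave a sufficient condition for the energy to stay positive with exact gradients, and observed a step size threshold numerically. Their stochastic rates, including those for the momentum variants \cite{AEGDM,SGEM}, contain the random energy at the final step. This dependence is listed as a limitation in \cite{SGEM}. Zhang, Moya and Lin \cite{VAV} assume bounded values and gradients. They prove a rate containing $\E[1/r_T]$, together with a lower bound on $\E[r_T]$ under a step size restriction that depends on the horizon $T$. They also recommend, on empirical grounds, a larger batch or a larger $c$ to slow the decay of the energy. Our results quantify both remedies for gAEGD. Relaxation of the energy \cite{LSZ} is a further remedy, which changes the algorithm and is not considered here.

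Several of our tools are borrowed. The one-step comparison of $F_k$ with $r_k$ comes from \cite[Theorem 2.2]{FL}; we solve it with a nonlinear barrier instead of summing it. Replacing a sample-dependent step size by a predictable one follows the analysis of AdaGrad in \cite{WWB} and also appears in \cite{VAV}. Before the target accuracy is reached, bounded variance implies the strong growth condition studied in \cite{VBS}. Localization by stopping times is used in a similar way in \cite{LQTRJ}. The Bernoulli oracle in our counterexamples is adapted from \cite{A}.

\subsection{Organization}
Section \ref{sec:method} states the stochastic method, defines $\beta^*$ and proves a pathwise comparison theorem. Section \ref{sec:theory} contains the convergence theorem and its converse. Section \ref{sec:rates} treats a fixed noise level and compares energy functions. Section \ref{sec:discussion} discusses the scope of the results.

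\subsection{Notations}
The Euclidean norm is $\|\cdot\|$, and $C_L^{1,1}(\R^d)$ is the class of functions with an $L$-Lipschitz gradient. We put $f_k=f(x_k)$, $\nabla f_k=\nabla f(x_k)$, $F'^*=\hat F'(f^*+c)$ and $\Delta=f_0-f^*$, and assume $\Delta>0$. The symbols $F_k$ and $F_k'$ always refer to the true value $f_k$. We write $\E_k$ for expectation conditional on the samples drawn before step $k$, and $D_k=r_k-r_{k+1}$ for the energy spent in that step.

\section{Method}\label{sec:method}
\subsection{The stochastic update rule}
At step $k$ the method receives a sampled loss $\ell_k$ and a sampled gradient $g_k$. Following \cite[Appendix A]{FL}, it sets $\tilde F_k=\hat F(\ell_k+c)$, $\tilde F_k'=\hat F'(\ell_k+c)$ and
\begin{equation}\label{rule}
r_{k+1}=\frac{r_k}{1+\eta\frac{\tilde F_k'}{\tilde F_k}\|g_k\|^2},\qquad
x_{k+1}=x_k-\eta_kg_k,\qquad \eta_k:=\eta\frac{r_{k+1}}{\tilde F_k}.
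\end{equation}
We take $x_0$ and $r_0$ to be deterministic. The energy is positive and non-increasing, and
\begin{equation}\label{drop}
D_k=\tilde F_k'\,\eta_k\|g_k\|^2 .
\end{equation}
The following assumptions are in force throughout.

\begin{assumption}\label{as:F}
The function $\hat F:(0,\infty)\to(0,\infty)$ is $C^2$, concave and unbounded, and $\hat F'>0$.
\end{assumption}

\begin{assumption}\label{as:f}
The function $f$ is $C^1$, satisfies $f\ge f^*>-c$, and has curvature at most $L>0$:
\begin{equation}\label{descent}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2\qquad\text{for all }x,y.
\end{equation}
\end{assumption}

\begin{assumption}\label{as:noise}
For every $k$, almost surely, $\ell_k\ge f^*$, $\E_k\ell_k=f_k$, $\E_kg_k=\nabla f_k$ and $\E_k\|g_k-\nabla f_k\|^2\le\sigma^2$.
\end{assumption}

Thus $f^*$ is a common lower bound for the true and sampled losses, for example $0$. With exact data one can take $f^*=\inf f$. The samples $\ell_k$ and $g_k$ may be correlated.

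Inequality \eqref{descent} holds on $C_L^{1,1}(\R^d)$, and it is the only smoothness property used in the proof of \cite[Theorem 3.6]{FL}. Taking $y=x-\nabla f(x)/L$ gives
\begin{equation}\label{selfbound}
\|\nabla f(x)\|^2\le2L(f(x)-f^*).
\end{equation}
Assumption \ref{as:noise} gives, for any $0<\beta\le\epsilon/(\epsilon+\sigma^2)$,
\begin{equation}\label{growth}
\|\nabla f_k\|^2\ge\epsilon\quad\Longrightarrow\quad\beta\,\E_k\|g_k\|^2\le\|\nabla f_k\|^2 .
\end{equation}

\subsection{The critical energy profile}
Informally, \eqref{growth} says that at least a fraction $\beta$ of the energy spent goes into decreasing $F_k$. Curvature can cancel a fraction $L\eta r_{k+1}/(2F_k)$. The critical $\beta$ should be the one for which $F_k$ reaches $F^*$ just as the energy reaches zero. This motivates the next definition.

\begin{lemma}[Critical profile]\label{profile}
There is a unique $\beta^*>0$ for which
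\begin{equation}\label{bvp}
B'(r)=\beta^*-\frac{L\eta r}{2B(r)},\qquad B(0)=F^*,\qquad B(r_0)=F_0
\end{equation}
has a solution $B\ge F^*$ on $[0,r_0]$. This solution is concave, and $r/B(r)$ is strictly increasing. The number $\beta^*$ depends continuously on $L>0$ and $F^*\in(0,F_0)$, and
\begin{equation}\label{bounds}
\frac{F_0-F^*}{r_0}+\frac{L\eta r_0}{4(F^*+\beta^*r_0)}\le\beta^*<\frac{F_0-F^*}{r_0}+\frac{L\eta r_0}{\max\{4F^*,2F_0\}}.
\end{equation}
As a function of $L$, it satisfies $\beta^*(L)\le2\beta^*(L/2)$.
\end{lemma}

\begin{proof}
For $b\ge0$, let $B_b$ solve $B'=b-L\eta r/(2\max\{B,F^*\})$ with $B(0)=F^*$. The right side is globally Lipschitz in $B$. Hence $B_b(r_0)$ is continuous in $(b,L,F^*)$ and strictly increasing in $b$. It is less than $F^*$ at $b=0$ and tends to infinity with $b$. So exactly one $b=\beta^*$ gives $B_b(r_0)=F_0$, and it depends continuously on $(L,F^*)$. Call the corresponding solution $B$.

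Since $B'(0)>0$, we have $B>F^*$ immediately to the right of $0$. Until $B$ returns to $F^*$, the function $W=B-rB'$ satisfies
\[
\Big(\frac rB\Big)'=\frac W{B^2},\qquad B''=-\frac{L\eta W}{2B^2},\qquad W'=\frac{L\eta r}{2B^2}W,\qquad W(0)=F^*.
\]
Thus $W>0$ and $B''<0$ there. At a first return to $F^*$ we would have $B'<0$, and the truncated equation would keep $B$ below $F^*$ afterwards. This contradicts $B(r_0)=F_0$. So there is no return, and the stated shape properties hold on $[0,r_0]$.

Integration of \eqref{bvp} gives
\begin{equation}\label{integrated}
\beta^*r_0=F_0-F^*+\frac{L\eta}2\int_0^{r_0}\frac r{B(r)}\,dr .
\end{equation}
For $0<r<r_0$ we have $F^*<B(r)\le F^*+\beta^*r_0$ and $r/B(r)<r_0/F_0$. This proves \eqref{bounds}.

Finally, let $B_1$ be the profile for $L/2$. Then $H=B-B_1$ solves $H'=\psi+mH$, where $m=L\eta r/(2BB_1)$ and
\[
\psi(r)=\beta^*(L)-\beta^*(L/2)-\frac{L\eta r}{4B_1(r)}
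\]
is strictly decreasing. The function $H\exp(-\int_0^rm)$ vanishes at both endpoints, and its derivative can change sign only from positive to negative. Hence $B\ge B_1$, and \eqref{integrated} gives the last claim.
\end{proof}

The discrete iteration can be compared with this profile under the condition
\begin{equation}\label{R}
L\eta r_0^2\le2F_0\min\{F_0,4F^*\}.
\end{equation}
We define
\[
\vartheta:=\begin{cases}\beta^*&\text{if \eqref{R} holds},\\ \theta&\text{otherwise}.\end{cases}
\]
By \eqref{bounds}, $\beta^*\le\vartheta\le\theta$ in all cases.

\begin{remark}\label{range}
For fixed $\eta$ and $r_0$, condition \eqref{R} holds for all large $c$. It also holds whenever $r_0\le F_0$, $\eta\le2/L$ and $\beta^*\le1$. Indeed, in that case $L\eta r_0^2\le2F_0^2$, and the lower bound in \eqref{bounds} gives
\[
L\eta r_0^2\le4(\beta^*r_0-F_0+F^*)(F^*+\beta^*r_0)\le8F^*F_0 .
\]
We shall see that the method can fail even without noise if $\beta^*>1$. So \eqref{R} costs nothing for the default initialization $r_0=F_0$ with $\eta\le2/L$.
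\end{remark}

The next result is deterministic. It allows arbitrary errors $\xi_k$ and does not require the steps to be small.

\begin{theorem}[Comparison of $r_k$ and $F_k$]\label{gap}
Let $\beta>\vartheta$ and $\lambda=(\beta-\vartheta)/5$. Suppose that $r_0\ge r_1\ge\dots\ge r_n>0$, that $F_k\ge F^*$ for $k\le n$, and that
\begin{equation}\label{onestep}
F_{k+1}\le F_k-\beta D_k+\frac{L\eta r_{k+1}D_k}{2F_k}+\xi_k\qquad(k<n).
\end{equation}
Then
\begin{equation}\label{gapbound}
F_n-F^*+\lambda(r_0-r_n)\le\vartheta r_n+\max_{0\le m\le n}\sum_{k=m}^{n-1}\xi_k .
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1: a barrier.} We find a function $B$ with $B(r_0)=F_0$ and $B(r)\le F^*+\vartheta r$ such that $y_k=F_k-B(r_k)$ satisfies
\begin{equation}\label{contract}
y_{k+1}\le(1-\mu_k)y_k-5\lambda D_k+\xi_k,\qquad 0\le\mu_k\le\min\{1,4D_k/r_0\}.
\end{equation}
If \eqref{R} fails, take $B(r)=F^*+\theta r-L\eta r^2/(4F^*)$. Since $r_k^2-r_{k+1}^2\ge2r_{k+1}D_k$ and $F_k\ge F^*$, inequality \eqref{contract} holds with $\mu_k=0$.

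If \eqref{R} holds, take the profile from Lemma \ref{profile}. From $r/B(r)\le r_0/F_0$ and $L\eta r_0^2\le2F_0^2$ we get
\[
-B'(r)\le\frac{L\eta r}{2B(r)}\le\frac{B(r)}r .
\]
For $0\le t\le r$, concavity then gives $B(t)\le B(r)(2r-t)/r$, and so
\[
\frac t{B(t)}\ge\frac{rt}{(2r-t)B(r)}\ge\frac{2t-r}{B(r)} .
\]
The last step uses $rt-(2t-r)(2r-t)=2(r-t)^2$. Put $r=r_k$, integrate over $t\in[r_{k+1},r_k]$ and use \eqref{bvp}. The result is
\[
B(r_{k+1})\ge B(r_k)-\vartheta D_k+\frac{L\eta r_{k+1}D_k}{2B(r_k)} .
\]
Subtracting this from \eqref{onestep} gives the recursion in \eqref{contract}, with
\[
\mu_k=\frac{L\eta r_{k+1}D_k}{2F_kB(r_k)}
\le\frac{L\eta r_0}{2F^*F_0}\,\frac{r_{k+1}D_k}{r_k}
\le\frac{4r_{k+1}D_k}{r_0r_k}.
\]
Here we used $L\eta r_0^2\le8F^*F_0$. The two bounds on $\mu_k$ follow from $4r_{k+1}D_k\le r_k^2$ and $r_{k+1}\le r_k$.

\textbf{Step 2: accumulation of errors.} Let $Y_k=y_k+\lambda(r_0-r_k)$, so that $Y_0=0$. By \eqref{contract},
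\[
Y_{k+1}\le(1-\mu_k)Y_k+\lambda\mu_k(r_0-r_k)-4\lambda D_k+\xi_k\le\max\{Y_k,0\}+\xi_k .
\]
Induction gives $Y_n\le\max_{0\le m\le n}\sum_{k=m}^{n-1}\xi_k$, where the empty sum is zero. Together with $B(r_n)\le F^*+\vartheta r_n$, this is \eqref{gapbound}.
\end{proof}

\section{Convergence theory: non-convex optimization}\label{sec:theory}
\subsection{Convergence above the threshold}
Fix $\beta$ and $\epsilon>0$ with
\begin{equation}\label{condition}
\vartheta<\beta\le\frac{\epsilon}{\epsilon+\sigma^2},
\end{equation}
and define
\begin{equation}\label{N}
\bar F=F^*+\beta r_0,\qquad
\underline\alpha=\frac{\hat F'(\hat F^{-1}(\bar F))}{\bar F},\qquad
N=1+\left\lfloor\frac{1+\ln\frac{10\beta}{\beta-\vartheta}}{\ln(1+\underline\alpha\eta\epsilon)}\right\rfloor .
\end{equation}
In this subsection, $C$ denotes constants that depend only on $\hat F,c,\eta,r_0,L,f_0,f^*$ and $\beta$. They do not depend on $\epsilon$, the noise or the dimension. Write
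\[
z_k=g_k-\nabla f_k,\qquad\omega_k=|\ell_k-f_k|+\|z_k\| .
\]
For $p=2,4$, let $\nu_p\in[0,\infty]$ be a constant such that $\E_k\omega_k^p\le\nu_p^p$ almost surely for all $k$.

We first put the iteration in the form \eqref{onestep}. Set $X_{k,1}=X_{k,3}=\|g_k\|^2$ and $X_{k,2}=\langle\nabla f_k,g_k\rangle$, and introduce the weights
\begin{gather*}
q_{k,1}=\eta_k\Big[\frac L2F_k'\eta_k+\tilde F_k'\Big(\beta-\frac{L\eta r_{k+1}}{2F_k}\Big)\Big],\\
q_{k,2}=F_k'\eta_k,\qquad
q_{k,3}=\int_0^{\eta\tilde F_k'/\tilde F_k}\frac{du}{1+u\|g_k\|^2}.
\end{gather*}
Concavity of $\hat F$ and \eqref{descent} give
\[
F_{k+1}\le F_k+F_k'\Big(-\eta_kX_{k,2}+\frac L2\eta_k^2X_{k,1}\Big).
\]
By \eqref{drop}, this is exactly \eqref{onestep} with
\[
\xi_k=q_{k,1}X_{k,1}-q_{k,2}X_{k,2}.
\]
We also have $\ln(r_k/r_{k+1})=q_{k,3}X_{k,3}$.

Each weight has the form $q_{k,j}=Q_j(f_k,r_k,\ell_k,\|g_k\|)$, where $Q_j$ is a $C^1$ function on $[f^*,\infty)\times[0,r_0]\times[f^*,\infty)\times[0,\infty)$. These functions are bounded, because $F_k,\tilde F_k\ge F^*$, $F_k',\tilde F_k'\le F'^*$ and $\eta_k\le\eta r_0/F^*$. Let
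\[
\bar q_{k,j}=Q_j(f_k,r_k,f_k,\|\nabla f_k\|)
\]
be the weights that exact data would produce. They are known before step $k$. Since $\eta_k=\eta r_{k+1}/F_k$ for exact data,
\begin{equation}\label{identities}
\bar q_{k,1}=\beta\bar q_{k,2},\qquad
\bar q_{k,3}\|\nabla f_k\|^2=\ln\Big(1+\eta\frac{F_k'}{F_k}\|\nabla f_k\|^2\Big).
\end{equation}
Define the accumulated errors
\[
R_{n,j}=\sum_{k<n}\big(q_{k,j}X_{k,j}-\bar q_{k,j}\E_kX_{k,j}\big),\qquad j=1,2,3.
\]
With $\lambda=(\beta-\vartheta)/5$ and $\tau=\min\{1,\lambda r_0/8\}$, define the stopping time
\[
T=\inf\big\{n\ge0:\ \|\nabla f_n\|^2<\epsilon\ \text{ or }\ \max_j|R_{n,j}|>\tau\big\}.
\]

\begin{lemma}[Bounds before stopping]\label{before}
Almost surely, $F_n\le\bar F$ and $r_n\ge\frac{\beta-\vartheta}{10\beta}r_0$ for all $n<T$. Moreover, $T\le N$ and
\begin{equation}\label{sum}
\epsilon T\le\sum_{k<T}\|\nabla f_k\|^2\le C .
\end{equation}
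\end{lemma}

\begin{proof}
For $k<T$, \eqref{identities} and \eqref{growth} give
\[
\bar q_{k,1}\E_kX_{k,1}-\bar q_{k,2}\E_kX_{k,2}
=\bar q_{k,2}\big(\beta\E_k\|g_k\|^2-\|\nabla f_k\|^2\big)\le0 .
\]
Hence, for $m\le n<T$,
\[
\sum_{k=m}^{n-1}\xi_k\le(R_{n,1}-R_{m,1})-(R_{n,2}-R_{m,2})\le4\tau\le\frac{\lambda r_0}2 .
\]
Theorem \ref{gap} now gives $F_n\le F^*+(\vartheta+\lambda/2)r_0$ and $(\vartheta+\lambda)r_n\ge\lambda r_0/2$. Since $\vartheta+\lambda\le\beta$, the first two claims follow.

The ratio $\hat F'/\hat F$ is decreasing, so $F_k'/F_k\ge\underline\alpha$ for $k<T$. Using \eqref{identities}, $\E_k\|g_k\|^2\ge\|\nabla f_k\|^2$ and $|R_{n,3}|\le1$, we obtain for $n<T$
\begin{equation}\label{logs}
\sum_{k<n}\ln\big(1+\underline\alpha\eta\|\nabla f_k\|^2\big)\le1+\ln\frac{r_0}{r_n}\le1+\ln\frac{10\beta}{\beta-\vartheta}.
\end{equation}
Each summand is at least $\ln(1+\underline\alpha\eta\epsilon)$. So $n<T$ implies $n\le N-1$, which means $T\le N$.

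By \eqref{selfbound} and $F_k\le\bar F$, we have $\|\nabla f_k\|^2\le C$ for $k<T$. Therefore $\|\nabla f_k\|^2\le C\ln(1+\underline\alpha\eta\|\nabla f_k\|^2)$ for these $k$. If $T\ge1$, apply \eqref{logs} with $n=T-1$ and add the last term to get the upper bound in \eqref{sum}. The lower bound holds by the definition of $T$.
\end{proof}

The bound \eqref{sum} is independent of $\epsilon$. This is what keeps the errors small over a number of steps of order $1/\epsilon$.

\begin{lemma}[Size of the errors]\label{errors}
For $j=1,2,3$,
\[
\E|R_{T,j}|\le C\min\Big\{\nu_2+\frac{\nu_2^2}\epsilon,\ \nu_4+\frac{\nu_4^3}\epsilon\Big\}.
\]
\end{lemma}

\begin{proof}
We omit the index $j$. For $k<T$, the point $(f_k,r_k,f_k,\|\nabla f_k\|)$ lies in a fixed compact set. Hence $|q_k-\bar q_k|\le C\omega_k$, by the mean value theorem if $\omega_k\le1$ and by the boundedness of $Q_j$ otherwise. We write
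\[
X_k=\|\nabla f_k\|^2+\iota\langle\nabla f_k,z_k\rangle+(\iota-1)\|z_k\|^2,\qquad\iota\in\{1,2\},
\]
and split the error as
\begin{equation}\label{split}
R_T=\sum_{k<T}(q_k-\bar q_k)X_k+\sum_{k<T}\bar q_k(X_k-\E_kX_k).
\end{equation}
The event $\{k<T\}$ is known before step $k$, so the second sum is a martingale stopped at a bounded time.

\textbf{Case 1: $\nu_4<\infty$.} On $\{k<T\}$,
\[
\E_k|(q_k-\bar q_k)X_k|\le C(\nu_4\|\nabla f_k\|^2+\nu_4^3),\qquad
\E_k(X_k-\E_kX_k)^2\le C(\nu_4^2\|\nabla f_k\|^2+\nu_4^4).
\]
By \eqref{sum}, the first sum in \eqref{split} has mean absolute value at most $C(\nu_4+\nu_4^3/\epsilon)$. The second has mean square at most $C(\nu_4^2+\nu_4^4/\epsilon)\le C(\nu_4+\nu_4^3/\epsilon)^2$.

\textbf{Case 2: $\nu_2<\infty$.} Let $X_k^\circ=X_k-(\iota-1)\|z_k\|^2$. The weights are bounded and $T\le C/\epsilon$, so replacing $X_k$ by $X_k^\circ$ changes $R_T$ by at most $C\nu_2^2/\epsilon$ in mean absolute value. On $\{k<T\}$, where $\|\nabla f_k\|\le C$,
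\[
\E_k|(q_k-\bar q_k)X_k^\circ|\le C(\nu_2\|\nabla f_k\|^2+\nu_2^2),\qquad
\E_k(X_k^\circ-\E_kX_k^\circ)^2\le C\nu_2^2\|\nabla f_k\|^2 .
\]
Summing as in Case 1 gives the bound $C(\nu_2+\nu_2^2/\epsilon)$.
\end{proof}

The main result follows from these two lemmas.

\begin{theorem}[Convergence]\label{main}
Let Assumptions \ref{as:F}--\ref{as:noise} hold, and let $\eta>0$, $r_0>0$, $c$ and $\epsilon>0$ satisfy \eqref{condition}. With $N$ given by \eqref{N}, the iterates of \eqref{rule} satisfy
\[
\Prob\Big(\min_{k\le N}\|\nabla f_k\|^2<\epsilon\Big)\ge1-C\min\Big\{\nu_2+\frac{\nu_2^2}\epsilon,\ \nu_4+\frac{\nu_4^3}\epsilon\Big\}.
\]
The constant $C$ depends only on $\hat F,c,\eta,r_0,L,f_0,f^*$ and $\beta$. In particular, if these are fixed and $\nu_4=O(\sqrt\epsilon)$ as $\epsilon\to0$, then $N=O(1/\epsilon)$ and the failure probability is $O(\sqrt\epsilon)$.
\end{theorem}

\begin{proof}
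By Lemma \ref{before}, $T\le N$. If $\|\nabla f_k\|^2\ge\epsilon$ for all $k\le N$, then $|R_{T,j}|>\tau$ for some $j$. Markov's inequality and Lemma \ref{errors} bound the probability of this event.
\end{proof}

\begin{corollary}[Exact data]\label{exact}
If $\vartheta<1$, the iterates of \eqref{gaegd} satisfy $r_k\ge(1-\vartheta)r_0/5$ for all $k$. For every $\epsilon>0$ they satisfy $\min_{k\le N}\|\nabla f_k\|^2<\epsilon$, where $N$ is given by \eqref{N} with $\beta=1$. The condition $\vartheta<1$ holds in each of the following cases:
\begin{enumerate}
\item the hypotheses of \cite[Theorem 3.6]{FL} hold;
\item $r_0=F_0$ and $\eta\le2F^*/(LF_0)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For exact data and $\beta=1$ we have $\xi_k=0$ and $\sigma=\nu_2=0$. Theorem \ref{gap} gives $\lambda r_0\le(\lambda+\vartheta)r_k\le r_k$, and Theorem \ref{main} gives the iteration bound. Case (1) follows from \eqref{theta} and $\vartheta\le\theta$. In case (2), condition \eqref{R} holds, and \eqref{bounds} gives $\beta^*<1-F^*/F_0+L\eta/2\le1$.
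\end{proof}

The proof of \cite[Theorem 3.6]{FL} uses $c\ge c^*$ only to obtain $\inf_kr_k>0$. The iteration counts stated there therefore also hold under the weaker condition $\vartheta<1$.

\begin{corollary}[Mini-batches]\label{batch}
Fix parameters with $\vartheta<1$. Suppose that each step averages $b$ conditionally independent samples, each satisfying Assumption \ref{as:noise} with fixed bounds $\sigma>0$, $\nu_2$ and $\nu_4$.
\begin{enumerate}
\item If $\nu_2<\infty$, there is a constant $K$ such that, for $0<\epsilon\le\delta<1$, the batch size $b=\lceil K/(\delta\epsilon)\rceil$ gives $\|\nabla f_k\|^2<\epsilon$ within $O(1/\epsilon)$ steps with probability at least $1-\delta$.
\item If $\nu_4<\infty$, then for any fixed $K>\vartheta/(1-\vartheta)$, the batch size $b=\lceil K\sigma^2/\epsilon\rceil$ gives the same conclusion with probability $1-O(\sqrt\epsilon)$.
\end{enumerate}
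For fixed $\delta$, both choices use $O(\epsilon^{-2})$ samples in total.
\end{corollary}

\begin{proof}
The average $\bar Z$ of $b$ independent centered vectors $Z_i$ satisfies $\E\|\bar Z\|^2\le\max_i\E\|Z_i\|^2/b$ and $\E\|\bar Z\|^4\le3\max_i\E\|Z_i\|^4/b^2$. Averaging therefore replaces $\sigma^2$ by $\sigma^2/b$ and $\nu_p$ by $2\nu_p/\sqrt b$. Apply Theorem \ref{main} with $\beta=(1+\vartheta)/2$ and large $K$ in case (1), and with $\beta=K/(1+K)$ in case (2).
\end{proof}

\subsection{Failure below the threshold}
The converse holds for every admissible energy and does not need \eqref{R}.

\begin{theorem}[Stalling]\label{stall}
Fix $\hat F,c,\eta,r_0,L$ and $f_0>f^*$, and let $\beta\in(0,1]$ satisfy $\beta<\beta^*$. For every sufficiently small $\epsilon>0$, define $\sigma$ by $\epsilon/(\epsilon+\sigma^2)=\beta$. Then there exist
\begin{itemize}
\item a function $f:\R\to\R$ with Lipschitz derivative that satisfies Assumption \ref{as:f}, with $f(0)=f_0$ and $\min f=f^*$, and
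\item samples that satisfy Assumption \ref{as:noise}, with $\ell_k=f_k$ and $|z_k|\le\sqrt\epsilon/\beta$,
\end{itemize}
such that the iterates of \eqref{rule} started at $x_0=0$ satisfy $|f'(x_k)|^2=\epsilon$ for all $k$. If $\beta<\beta^*/2$, one can take $f\in C_L^{1,1}(\R)$.
\end{theorem}

\begin{proof}
For $M\ge L$ put $L_M=LM/(L+M)$. By the continuity in Lemma \ref{profile}, we can choose $M$ large and $\gamma\in(0,\Delta)$ small so that the critical value $b$ for the data $(L_M,f^*+\gamma)$ exceeds $\beta$. If $\beta<\beta^*/2$, the last claim of that lemma allows $M=L$. Let $B$ be the corresponding profile. It satisfies $B\ge\hat F(f^*+\gamma+c)$.

\textbf{Step 1: a trajectory.} Start from $t_0=0$, $\phi_0=f_0$ and $\rho_0=r_0$. With $\Phi_j=\hat F(\phi_j+c)$ and $\Phi_j'=\hat F'(\phi_j+c)$, define
\begin{gather*}
\rho_{j+1}=\frac{\rho_j}{1+\eta\epsilon\Phi_j'/(\beta^2\Phi_j)},\qquad
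s_j=\frac{\eta\rho_{j+1}\sqrt\epsilon}{\beta\Phi_j},\\
t_{j+1}=t_j+s_j,\qquad\phi_{j+1}=\phi_j-\sqrt\epsilon\,s_j+\tfrac12L_Ms_j^2 .
\end{gather*}
Writing $a_j=\rho_j-\rho_{j+1}$, we have
\begin{equation}\label{traj}
\Phi_j'\sqrt\epsilon\,s_j=\beta a_j,\qquad
\Phi_j'(\phi_{j+1}-\phi_j)=a_j\Big(-\beta+\frac{L_M\eta\rho_{j+1}}{2\Phi_j}\Big).
\end{equation}
We claim that for small $\epsilon$ the recursion is well defined and $y_j:=\Phi_j-B(\rho_j)\ge0$ for all $j$.

We have $y_0=0$. Suppose the claim holds up to $j$. Concavity and \eqref{traj} give $\Phi_{i+1}-\Phi_i\le L\eta r_0a_i/(2F^*)$ for $i<j$, so $\Phi_j\le F_0+L\eta r_0^2/(2F^*)$. Thus $\phi_j$ lies in a compact subinterval of $[f^*+\gamma,\infty)$ that does not depend on $j$ or $\epsilon$. With constants independent of both, $a_j=O(\epsilon)$ and $\phi_{j+1}-\phi_j=O(a_j)$. In particular, $\phi_{j+1}>f^*$ for small $\epsilon$. Taylor's formula for $\hat F$ and the concavity of $B$ yield
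\begin{align*}
\Phi_{j+1}&=\Phi_j+a_j\Big(-\beta+\frac{L_M\eta\rho_j}{2\Phi_j}\Big)+O(a_j^2),\\
B(\rho_{j+1})&\le B(\rho_j)+a_j\Big(-b+\frac{L_M\eta\rho_j}{2B(\rho_j)}\Big).
\end{align*}
Subtracting, we find
\[
y_{j+1}\ge\Big(1-\frac{L_M\eta\rho_ja_j}{2\Phi_jB(\rho_j)}\Big)y_j+a_j\big(b-\beta-O(\epsilon)\big)\ge0
\]
for $\epsilon$ below a bound independent of $j$. This proves the claim. Hence $\phi_j\ge f^*+\gamma$ for all $j$. Since $\Phi_j'$ is bounded away from zero and $\sum_ja_j\le r_0$, \eqref{traj} also shows that $t_\infty=\lim_jt_j$ is finite.

\textbf{Step 2: the objective.} Take $\epsilon\le2L\gamma$. Let $f(0)=f_0$ and $f'=-\sqrt\epsilon$ on $(-\infty,0]$. On $[t_j,t_{j+1}]$, let $f'$ rise from $-\sqrt\epsilon$ with slope $L$ over a length $s_jM/(L+M)$, and then fall with slope $-M$. It returns to $-\sqrt\epsilon$ at $t_{j+1}$. The triangle so formed has area $L_Ms_j^2/2$, and therefore $f(t_j)=\phi_j$ for all $j$.

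Where $f'$ rises, $f\ge\phi_j-\epsilon/(2L)\ge f^*$. Where $f'$ falls, $f$ is concave and is at least $f^*$ at both ends. Beyond $t_\infty$, keep $f'=-\sqrt\epsilon$ until $f=f^*+\epsilon/(2L)$, then raise $f'$ to zero with slope $L$, and keep $f=f^*$ afterwards. The derivative is Lipschitz with $-M\le f''\le L$ almost everywhere. So \eqref{descent} holds, and $f\in C_L^{1,1}(\R)$ if $M=L$.

\textbf{Step 3: the samples.} Let $\chi_k$ be independent Bernoulli variables with mean $\beta$, and set
\begin{equation}\label{oracle}
\ell_k=f_k,\qquad g_k=f'(x_k)+\sqrt\epsilon\,(1-\chi_k/\beta).
\end{equation}
The noise has mean zero, variance $\epsilon(1-\beta)/\beta=\sigma^2$ and absolute value at most $\sqrt\epsilon/\beta$. If $(x_k,r_k)=(t_j,\rho_j)$, then $g_k=-\sqrt\epsilon\,\chi_k/\beta$. The state stays where it is when $\chi_k=0$ and moves to $(t_{j+1},\rho_{j+1})$ when $\chi_k=1$. Every iterate is thus one of the points $t_j$, where $f'=-\sqrt\epsilon$.
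\end{proof}

\begin{remark}[The noise floor]\label{floor}
Suppose that \eqref{R} holds and $\beta^*<1$. Put $\epsilon^*=\beta^*\sigma^2/(1-\beta^*)$, fix $\gamma\in(0,1)$, and let $\sigma\to0$ with $\nu_4=O(\sigma)$. By Theorem \ref{main}, the accuracy $(1+\gamma)\epsilon^*$ is reached in $O(\sigma^{-2})$ steps with probability $1-O(\sigma)$. By Theorem \ref{stall}, there are problems on which the accuracy $(1-\gamma)\epsilon^*$ is never reached. Taking $\beta=1$ in Theorem \ref{stall} shows that if $\beta^*>1$, the method can stall even with exact data.
\end{remark}

\section{Convergence rates and the choice of energy}\label{sec:rates}
We now keep $\sigma$ fixed and use one sample per step. Accuracy must then come from the parameters, so we need a bound in which all constants are explicit.

This bound also covers the coordinate-wise implementation used in the experiments of \cite{FL}. Partition the coordinates into blocks. Give block $i$ its own energy $r_{k,i}$, with $r_{0,i}=r_0$, and apply \eqref{rule} to it with the block $g_{k,i}$ in place of $g_k$. A single block is the method studied so far.

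\begin{theorem}\label{explicit}
Let Assumptions \ref{as:F}--\ref{as:noise} hold. Let $\epsilon>0$, $\delta\in(0,1)$ and $\beta=\epsilon/(\epsilon+\sigma^2)$. If
\begin{equation}\label{small}
\frac{L\eta r_0}{F^*}\le\frac\beta4,\qquad\frac{\Delta F'^*}{\min\{r_0,F^*\}}\le\frac{\beta\delta}{300},
\end{equation}
then for any partition into blocks, with probability at least $1-\delta$,
\[
\min_{k\le N}\|\nabla f_k\|^2<\epsilon,\qquad N=\Big\lceil\frac{12F^*\Delta}{\eta r_0\delta\epsilon}\Big\rceil .
\]
\end{theorem}

\begin{proof}
Let $h=\eta r_0/F^*$. Let $T$ be the first $k$ at which $\|\nabla f_k\|^2<\epsilon$, or $f_k-f^*>3\Delta/\delta$, or $\min_ir_{k,i}<r_0/2$. The step size of block $i$ is $h_{k,i}w_{k,i}$, where
\[
h_{k,i}=\frac{\eta r_{k,i}}{F^*},\qquad w_{k,i}=\frac{F^*}{\tilde F_k+\eta\tilde F_k'\|g_{k,i}\|^2}\in(0,1].
\]
Concavity of $\hat F$ and the inequality $1-w\le1/w-1$ give
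\[
1-w_{k,i}\le u_k:=\min\Big\{1,\ \frac{F'^*}{F^*}\big(\ell_k-f^*+\eta\|g_k\|^2\big)\Big\}.
\]
On $\{k<T\}$, by \eqref{growth}, \eqref{selfbound} and \eqref{small},
\[
\E_ku_k^2\le\E_ku_k\le F'^*(f_k-f^*)\Big(\frac1{F^*}+\frac{2Lh}{\beta r_0}\Big)
\le\frac{9\Delta F'^*}{2\delta\min\{r_0,F^*\}}\le\frac\beta{64}.
\]
The Cauchy--Schwarz inequality and \eqref{growth} then give $\E_k[u_k\|g_k\|]\le\|\nabla f_k\|/8$. The numbers $h_{k,i}$ are known before step $k$ and lie in $[h/2,h]$. So \eqref{descent} yields
\[
\E_kf_{k+1}\le f_k-\frac h2\|\nabla f_k\|^2+h\|\nabla f_k\|\,\E_k[u_k\|g_k\|]+\frac{Lh^2}{2\beta}\|\nabla f_k\|^2
\le f_k-\frac h4\|\nabla f_k\|^2 .
\]
With $S=\min\{T,N\}$, summation gives
\[
\E[f_S-f^*]+\frac h4\,\E\sum_{k<S}\|\nabla f_k\|^2\le\Delta .
\]
By Markov's inequality, the events $\{T>N\}$ and $\{f_S-f^*>3\Delta/\delta\}$ each have probability at most $\delta/3$. Finally, \eqref{drop} holds in each block, so
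\[
\E\sum_i(r_0-r_{S,i})\le F'^*h\,\E\sum_{k<S}\|g_k\|^2\le\frac{4F'^*\Delta}\beta\le\frac{\delta r_0}{75}.
\]
Thus $\min_ir_{S,i}<r_0/2$ has probability at most $2\delta/75$. Outside these three events, $T\le N$ and $\|\nabla f_T\|^2<\epsilon$.
\end{proof}

In \cite[Theorem 3.6]{FL}, the parameters $\eta$ and $r_0$ are arbitrary and $c$ is chosen to suit them. With exact data, all energies admitted there give the same order $O(1/\epsilon)$. With noise they do not.

Fix $\eta,r_0,L,\Delta,\sigma>0$ and $f^*$. Let $\mathcal N(\epsilon)$ be the least $N$ for which some $c>-f^*$ guarantees
\[
\Prob\Big(\min_{k\le N}\|\nabla f_k\|^2<\epsilon\Big)\ge\frac12
\]
for \eqref{rule} on every problem that satisfies Assumptions \ref{as:f} and \ref{as:noise} with $f_0-f^*=\Delta$. Put $\mathcal N(\epsilon)=\infty$ if there is no such $N$. Define the non-increasing function
\[
\Gamma(t)=\inf\{\hat F(s):\ \hat F'(s)\le t\},\qquad\inf\emptyset=\infty .
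\]

\begin{theorem}[Choice of the energy function]\label{choice}
Under Assumption \ref{as:F}, there is a constant $K$ such that, for all small $\epsilon$,
\begin{equation}\label{twosided}
\frac{\Gamma(K\epsilon)-K}{K\epsilon}\le\mathcal N(\epsilon)\le\frac K\epsilon\Big(\frac1\epsilon+\Gamma(\epsilon/K)\Big).
\end{equation}
The lower bound holds already for convex functions in $C_L^{1,1}(\R)$ with exact losses. Consequently:
\begin{enumerate}
\item $\mathcal N(\epsilon)=O(\epsilon^{-2})$ if and only if $\hat F(s)=O(\sqrt s)$ as $s\to\infty$. This includes AEGD and ALEGD.
\item If $\hat F(s)=s^p$ with $\frac12\le p<1$, then $\mathcal N(\epsilon)=\Theta(\epsilon^{-1/(1-p)})$.
\item If $\hat F'(s)$ does not tend to zero as $s\to\infty$, then $\mathcal N(\epsilon)=\infty$ for small $\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $s=f^*+c$ and $\beta=\epsilon/(\epsilon+\sigma^2)$. For small $\epsilon$ we have $\epsilon/(2\sigma^2)\le\beta\le\epsilon/\sigma^2$.

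\textbf{Step 1: the upper bound.} For a large constant $K_1$ and small $\epsilon$, condition \eqref{small} with $\delta=\frac12$ holds as soon as $\hat F(s)\ge K_1/\epsilon$ and $\hat F'(s)\le\epsilon/K_1$. If $\Gamma(\epsilon/K_1)$ is finite, both inequalities hold for the $s$ with $\hat F(s)=K_1/\epsilon+\Gamma(\epsilon/K_1)$. Theorem \ref{explicit} then gives the upper bound.

\textbf{Step 2: the lower bound.} Take $\epsilon\le L\Delta$ and $x_0=0$. Let $f(x)=f_0-\sqrt\epsilon\,x$ until $f$ reaches $f^*+\epsilon/(2L)$. Continue with $f''=L$ until $f'=0$, and let $f=f^*$ afterwards. This function is convex and lies in $C_L^{1,1}(\R)$. Its derivative equals $-\sqrt\epsilon$ wherever $\sqrt\epsilon\,x\le\Delta/2$.

Use the samples \eqref{oracle}. While the iterates stay in this region they move to the right, so $F_k'\ge F_0'$. By \eqref{drop},
\[
\sqrt\epsilon\,(x_{k+1}-x_k)=\frac{\beta D_k}{F_k'}\le\frac{\beta D_k}{F_0'} .
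\]
If $\beta r_0/F_0'\le\Delta/2$, they never leave the region. A successful choice of $c$ must therefore satisfy $\hat F'(s+\Delta)<2\beta r_0/\Delta\le K\epsilon$. A positive concave function on $(0,\infty)$ is subadditive, so
\[
\Gamma(K\epsilon)\le\hat F(s+\Delta)\le\hat F(s)+\hat F(\Delta).
\]
Now use exact samples on the same function. In the same region, $\sqrt\epsilon\,(x_{k+1}-x_k)\le\eta r_0\epsilon/\hat F(s)$. Success within $N$ steps thus requires $N>\Delta\hat F(s)/(2\eta r_0\epsilon)$. The last two inequalities give the lower bound for large $K$.

\textbf{Step 3: the consequences.} If $\hat F(s)\le A\sqrt s$ for large $s$, then $\hat F'(s)\le\hat F(s)/s\le A/\sqrt s$. Hence $\Gamma(t)\le A^2/t$ for small $t$, and $\mathcal N(\epsilon)=O(\epsilon^{-2})$.

Conversely, suppose that $\mathcal N(\epsilon)=O(\epsilon^{-2})$. By \eqref{twosided}, there is a constant $A$ with $\Gamma(t)<A/t$ for all small $t$. For each such $t$, some $s_t$ satisfies $\hat F(s_t)\le A/t$ and $\hat F'(s_t)\le t$. Concavity gives $\hat F(u)\le A/t+tu$ for all $u>0$. Choosing $t=u^{-1/2}$ for large $u$ proves (1).

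For $\hat F(s)=s^p$ with $p<1$ we have $\Gamma(t)=(p/t)^{p/(1-p)}$, which gives (2). In case (3), $\Gamma(t)=\infty$ for small $t$.
\end{proof}

\begin{remark}
Theorem \ref{choice} measures robustness to a step size that has not been tuned. If $\eta$ is tuned as well, every admissible energy attains the optimal order. Take $r_0=F_0$, $f^*+c=300\Delta/(\beta\delta)$ and $\eta=\beta/(8L)$. Since $F'^*/F^*\le1/(f^*+c)$, we have $F_0\le2F^*$ and \eqref{small} holds. Theorem \ref{explicit} then gives $N\le\lceil96L\Delta(\epsilon+\sigma^2)/(\delta\epsilon^2)\rceil$.
\end{remark}

\begin{remark}
The exact floor separates AEGD from ALEGD when $c$ is left at its default. Let $r_0=F_0$. By \eqref{bounds}, $\beta^*$ exceeds $1-F^*/F_0$ and tends to this value as $\eta\to0$, in which limit \eqref{R} holds. The infimum over $\eta$ of the floor in Remark \ref{floor} is therefore $(F_0/F^*-1)\sigma^2$. For $f^*=0$ and $c=1$ this equals
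\[
\big(\sqrt{1+\Delta}-1\big)\sigma^2\quad\text{for AEGD},\qquad
\log_2\Big(1+\frac\Delta2\Big)\sigma^2\quad\text{for ALEGD}.
\]
The logarithmic energy thus has a much lower worst-case floor when the initial gap is large.
\end{remark}

\section{Discussion}\label{sec:discussion}
The $O(1/\epsilon)$ guarantee for gAEGD survives noise whose variance is comparable to the target accuracy, and the profile \eqref{bvp} determines how much noise is tolerated. The analysis also gives two rules for choosing the energy function. If accuracy is obtained by increasing $c$ alone, then $\hat F$ should grow no faster than $\sqrt s$. If $c$ is fixed and $r_0=F_0$, the best attainable floor is determined by the ratio $F_0/F^*$, which favors slowly growing energies. Both are worst-case statements and need not rank the methods on a particular objective.

The exactness of the threshold has three limits. First, it is proved for objectives satisfying \eqref{descent}. On the subclass $C_L^{1,1}$, we prove convergence above $\beta^*$ and failure only below $\beta^*/2$. Second, when \eqref{R} fails, the interval between $\beta^*$ and $\theta$ remains undecided. Third, exactness concerns the method with one energy variable, in the limit of small noise with fixed parameters, and the constant in Theorem \ref{main} may be large. For the coordinate-wise method we have only the sufficient condition of Theorem \ref{explicit}, and we do not know its exact threshold.

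\begin{thebibliography}{99}

\bibitem{LT} H. Liu and X. Tian, AEGD: Adaptive gradient descent with energy, arXiv:2010.05109.

\bibitem{FL} L. Feng and H. Liu, A generalized energy-based adaptive gradient method for optimization, arXiv:2512.13537.

\bibitem{GL} S. Ghadimi and G. Lan, Stochastic first- and zeroth-order methods for nonconvex stochastic programming, \emph{SIAM J. Optim.} 23 (2013), 2341--2368.

\bibitem{A} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth, Lower bounds for non-convex stochastic optimization, \emph{Math. Program.} 199 (2023), 165--214.

\bibitem{AEGDM} H. Liu and X. Tian, An adaptive gradient method with energy and momentum, \emph{Ann. Appl. Math.} 38 (2022), 183--222.

\bibitem{SGEM} H. Liu and X. Tian, SGEM: Stochastic gradient with energy and momentum, arXiv:2208.02208.

\bibitem{VAV} J. Zhang, C. Moya and G. Lin, An energy-based self-adaptive learning rate for stochastic gradient descent: Enhancing unconstrained optimization with VAV method, arXiv:2411.06573.

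\bibitem{LSZ} X. Liu, J. Shen and X. Zhang, An efficient and robust SAV based algorithm for discrete gradient systems arising from optimizations, arXiv:2301.02942.

\bibitem{WWB} R. Ward, X. Wu and L. Bottou, AdaGrad stepsizes: Sharp convergence over nonconvex landscapes, \emph{J. Mach. Learn. Res.} 21 (2020).

\bibitem{VBS} S. Vaswani, F. Bach and M. Schmidt, Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron, \emph{AISTATS}, 2019.

\bibitem{LQTRJ} H. Li, J. Qian, Y. Tian, A. Rakhlin and A. Jadbabaie, Convex and non-convex optimization under generalized smoothness, \emph{NeurIPS}, 2023.

\end{thebibliography}

\end{document}
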